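\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\smean#1{\{\hskip -3pt\{#1\}\hskip -3pt\}}
\def\sjump#1{[\hskip -1.5pt[#1]\hskip -1.5pt]}
\allowdisplaybreaks

\title{A Short Error Analysis of the SIPG Method for Optimal Control\\
of the Obstacle Problem on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the $O(h^{1-\epsilon})$ error estimate of
Antil, Khandelwal, and Rakhimov for the piecewise linear symmetric interior
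penalty discretization of an optimal control problem governed by the obstacle
problem in two or three dimensions. We assume quadratic growth at the optimal
control, a $C^{1,1}$ domain, a $W^{2,\infty}$ obstacle, a fixed and sufficiently
large penalty parameter, and fitted quasi-uniform meshes, which need not be acute.
The proof rests on one elementary inequality, a discrete form of testing with
$|v|^{p-2}v$. It needs no discrete maximum principle, no maximum-norm theory for the
Poisson problem, and no adjoint equation. The same rate is obtained when the state
is observed up to the boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

The obstacle problem describes a membrane that must stay above a rigid body, and it
is the basic example of a free boundary problem. Choosing the load so that the
membrane takes a desired shape leads to an optimization problem with a variational
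inequality as its constraint.

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded domain. We consider the
following problem for the state $u$ and the control $z\in L^2(\Omega)$:
\begin{equation}\label{problem}\tag{$A$}
\begin{cases}
\min\ \frac12\|u-u_d\|_{L^2(\widehat\Omega)}^2+\frac\nu2\|z\|_{L^2(\Omega)}^2,\\[2pt]
\text{subject to }\ (\nabla u,\nabla(v-u))\ge (z,v-u)\quad\forall\,v\in\cK,\\[2pt]
\text{and }\ u\in\cK:=\{v\in H^1_0(\Omega): v\ge g\text{ a.e.\ in }\Omega\}.
\end{cases}
\end{equation}
Here $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, $\nu>0$, and
$u_d\in L^2(\widehat\Omega)$. The open set $\widehat\Omega$ is either $\Omega$
(global matching) or some $\Omega_0\subset\subset\Omega$ (local matching). The state is
discretized by the symmetric interior penalty Galerkin (SIPG) method \cite{Arnold},
whose energy error for the obstacle problem was analyzed in \cite{WHC}.

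Optimality conditions for Problem \eqref{problem} can be found in \cite{MP,KW}. Under
quadratic growth, the square of the control error is bounded by $L^2$-errors for
the obstacle problem. These are the main difficulty, since $H^2$ regularity does not
guarantee second order convergence in $L^2$ \cite{CM}. The classical remedy
\cite{Baiocchi,Nitsche} combines a discrete maximum principle (DMP) with maximum-norm
estimates for the Poisson problem. It was applied to Problem \eqref{problem} in
\cite{MT} for conforming elements and in \cite{DGN} for Crouzeix--Raviart elements,
under M-matrix conditions. The articles \cite{Nochetto,HKP} avoid the DMP, but they
discretize a penalized equation instead of the variational inequality.

The closest work is that of Antil, Khandelwal, and Rakhimov \cite{AKR}. For the SIPG
method they obtain the order $1-\epsilon$ for local matching when
$\partial\Omega\in C^{1,1}$ and $g\in W^{2,\infty}(\Omega)$ (their Theorem 5.9 and
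Corollary 5.10), and the order $\frac12$ for global matching (their Theorem 5.8). Their
argument uses continuous and discrete strong stationarity systems, the energy estimate
of \cite{WHC}, the pointwise estimate of \cite{CC}, and a DMP for the SIPG form. This
DMP is stated without proof, following \cite{BH}, where such a principle is
enforced by adding artificial viscosity. We use none of these results. Our
contributions are as follows.

\begin{itemize}
\item For $2\le p<\infty$ and each discrete function $v$, we construct a discrete test
function which keeps the nodal signs of $v$ and has the coercivity of $|v|^{p-2}v$
(Lemma \ref{lem:key}). Three applications of this lemma supply all the estimates that
we need.
\item For the obstacle problem with solution and obstacle in $W^{2,p}(\Omega)$ and load
in $L^p(\Omega)$, we bound the $L^p(\Omega)$-error by $Ch^{2-2/p}$
(Theorem \ref{thm:obs}). This contains the interior $L^2$ rate $2-d/p$ of
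\cite[Theorem 5.6]{AKR}.
\item Under quadratic growth, for $\partial\Omega\in C^{1,1}$ and
$g\in W^{2,\infty}(\Omega)$, we obtain the order $1-\epsilon$ for the control and the
state, for every $\epsilon>0$ and for both kinds of matching
(Corollary \ref{cor:main}).
\end{itemize}

In all of these results $\Omega$ is a convex polytope or of class $C^{1,1}$, the
penalty parameter is fixed and sufficiently large, and the meshes are quasi-uniform and
cover $\Omega$ exactly. The article \cite{AKR} speaks only of a regular triangulation
of $\Omega$. However, the estimate of \cite{CC} on which its proof relies is a result
for quasi-uniform meshes, and a triangulation of a $C^{1,1}$ domain needs curved
elements. We make both points explicit in Assumption \ref{ass:mesh}, and we make no
claim for graded meshes.

Several ingredients are classical. Testing with powers of the solution is Moser's
technique \cite{Moser}; it is used for the continuous obstacle problem in
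\cite{Nochetto,HKP}. Interpolated weighted test functions and superapproximation come
from \cite{NS,Nitsche}, and the comparison with the Ritz projection on the contact sets
comes from \cite{Baiocchi,Nitsche}. The passage from state errors to control errors
follows \cite{CT,MT,AKR}. What appears to be new is the weight \eqref{weight}, which is
built from the discrete function itself, and its use in place of the DMP.

The article is organized as follows. Section \ref{sec:prelim} recalls the regularity
theory, and Section \ref{sec:growth} states the growth condition. Section
\ref{sec:disc} introduces the discretization. The error estimates are proved in Section
\ref{sec:error}, and Section \ref{sec:concl} concludes.

\section{Preliminaries and regularity results}\label{sec:prelim}

Throughout, $\Omega$ is a convex polytope or has a $C^{1,1}$ boundary, and
$g\in H^2(\Omega)$ satisfies $g\le0$ on $\partial\Omega$. We write $\|\cdot\|_s$ and
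$\|\cdot\|_{2,s}$ for the norms of $L^s(\Omega)$ and $W^{2,s}(\Omega)$, and
$s'=s/(s-1)$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on
$\Omega$, the exponents, the mesh constants, and the penalty parameter. We call an
exponent $s\in(1,\infty)$ \emph{regular} if
\begin{equation}\label{CZ}
\|\varphi\|_{2,s}\lesssim\|\Delta\varphi\|_s\qquad
\text{for all }\varphi\in H^1_0(\Omega)\text{ with }
\Delta\varphi\in L^2(\Omega)\cap L^s(\Omega).
\end{equation}

\begin{theorem}[Known regularity results]\label{thm:reg}
\leavevmode
\begin{enumerate}
\item[(a)] If $\partial\Omega$ is $C^{1,1}$, every $s\in(1,\infty)$ is regular
\cite[Theorem 9.15 and Lemma 9.17]{GT}. If $\Omega$ is convex, every $s\in(1,2]$ is
regular \cite{Fromm}.
\item[(b)] For $z\in L^2(\Omega)$, the variational inequality in \eqref{problem} has a
unique solution $u=S(z)$. It belongs to $H^2(\Omega)$, and $\zeta:=-\Delta u-z$ satisfies
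\[
0\le\zeta\le(-\Delta g-z)^+,\qquad \zeta=0\ \text{ a.e.\ on }\{u>g\};
\]
see \cite[Chapter 5]{Rodrigues}.
\end{enumerate}
\end{theorem}

In particular, if $p\ge2$ is regular, $z\in L^p(\Omega)$, and $g\in W^{2,p}(\Omega)$, then
\begin{equation}\label{Sreg}
\|S(z)\|_{2,p}\lesssim\|z\|_p+\|g\|_{2,p}.
\end{equation}

\section{The quadratic growth condition}\label{sec:growth}

Problem \eqref{problem} consists in minimizing
$F(z):=\frac12\|S(z)-u_d\|^2_{L^2(\widehat\Omega)}+\frac\nu2\|z\|_2^2$ over
$L^2(\Omega)$. As in \cite{MT,AKR}, we approximate a local minimizer $\tilde z$ for which
there are $\gamma,\kappa>0$ with
\begin{equation}\label{growth}
F(z)\ge F(\tilde z)+\kappa\|z-\tilde z\|_2^2\qquad
\forall\,z\in B_\gamma(\tilde z):=\{z:\|z-\tilde z\|_2\le\gamma\}.
\end{equation}
Sufficient conditions for \eqref{growth} are given in \cite{KW}. Nothing else is
assumed about $\tilde z$.

\section{Discretization}\label{sec:disc}

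\begin{assumption}[Meshes]\label{ass:mesh}
The family $\cT_h$, $h\to0$, consists of face-to-face triangulations of
$\overline\Omega$ with largest element diameter $h$. Each closed element $K$ is the image
of the reference simplex under a $C^{1,1}$ map $\Phi_K$ with
\[
h|x-y|\lesssim|\Phi_K(x)-\Phi_K(y)|\lesssim h|x-y|,\qquad |D^2\Phi_K|\lesssim h^2 .
\]
\end{assumption}

For affine maps this is just quasi-uniformity. Non-affine maps are allowed in order to
fit a curved boundary in the usual way \cite{Bernardi}. We set
\[
\cV_h:=\{v\in L^2(\Omega): v\circ\Phi_K\text{ is affine for all }K\in\cT_h\}.
\]
Derivatives of piecewise smooth functions are taken elementwise. For $v\in\cV_h$ we have
$D^2v=0$ on straight elements and $|D^2v|\lesssim|\nabla v|$ on curved ones. A
\emph{node} is a pair $i=(K,x_i)$ of an element and one of its vertices. We write
$v_i:=v|_K(x_i)$ and denote the nodal basis functions by $\phi_i$; they are nonnegative.
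Let $I_h$ be elementwise nodal interpolation and $\Pi_h$ the $L^2$ projection onto $\cV_h$.

Let $\cE_h$ be the set of faces and $h_e$ the diameter of $e\in\cE_h$. On an interior
face, $\smean{w}=\frac12(w^++w^-)$ and $\sjump{w}=w^+n^++w^-n^-$, where $w^\pm$ and
$n^\pm$ are the traces and outer normals from the two sides. On a boundary face,
$\smean{w}=w$ and $\sjump{w}=wn$. The SIPG form and the energy norm are
\begin{align*}
\cA(v,w)&:=\int_\Omega\nabla v\cdot\nabla w+\sum_{e\in\cE_h}\int_e\Big(
\frac{\eta}{h_e}\sjump{v}\cdot\sjump{w}-\smean{\nabla v}\cdot\sjump{w}
-\smean{\nabla w}\cdot\sjump{v}\Big),\\
\|w\|_h^2&:=\|\nabla w\|_2^2+\sum_{e\in\cE_h}h_e^{-1}\|\sjump{w}\|^2_{L^2(e)}.
\end{align*}
The form is symmetric and consistent: $\cA(\varphi,w)=(-\Delta\varphi,w)$ if
$\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ and $w$ is elementwise $H^2$. With
$\alpha_e=\frac12$ on interior faces and $\alpha_e=1$ on boundary faces, we have
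$\cA(v,v)=\sum_K\cA_K(v)$, where
\[
\cA_K(v):=\int_K|\nabla v|^2+\sum_{e\subset\partial K}\alpha_e\int_e
\Big(\frac\eta{h_e}|\sjump{v}|^2-2\,\nabla v|_K\cdot\sjump{v}\Big).
\]
As in the usual proof of coercivity, we fix $\eta$ so large that the discrete trace
inequality and Young's inequality give
\begin{equation}\label{coer}
\cA_K(v)\gtrsim E_K(v):=\|\nabla v\|_{L^2(K)}^2+h^{-1}\|\sjump{v}\|^2_{L^2(\partial K)}
\qquad\forall\,v\in\cV_h .
\end{equation}

Let $g_h:=I_hg$ and $\cK_h:=\{v\in\cV_h:v_i\ge g_{h,i}\text{ for all nodes }i\}$. The
discrete state $u_h=S_h(z)\in\cK_h$ is the unique solution of
\begin{equation}\label{dvi}
\cA(u_h,v-u_h)\ge(z,v-u_h)\qquad\forall\,v\in\cK_h,
\end{equation}
and the discrete control problem is
\begin{equation}\label{docp}
\min_{z\in L^2(\Omega)}F_h(z):=\tfrac12\|S_h(z)-u_d\|^2_{L^2(\widehat\Omega)}
+\tfrac\nu2\|z\|_2^2 .
\end{equation}

It is convenient to measure gradients and jumps by a single quantity. Extend
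$v\in\cV_h$ by zero to $\mathbb{R}^d$, let
$N_K:=\{x\in\mathbb{R}^d:\operatorname{dist}(x,K)<h\}$, and define two piecewise
constant functions on $\Omega$, the local oscillation and the local size of $v$:
\[
\sigma(v)|_K:=\operatorname*{ess\,sup}_{x,y\in N_K}|v(x)-v(y)|,\qquad
\bar v|_K:=\|v\|_{L^\infty(N_K)} .
\]
We also abbreviate $\Lambda w:=|w|+h|\nabla w|+h^2|D^2w|$. In this notation the standard
local estimates read as follows.

\begin{lemma}\label{lem:std}
Let $1<s<\infty$, $v\in\cV_h$, and $\xi\in\mathbb{R}^d$. Let $w$ and $w'$ be elementwise
in $W^{2,s}$ and $W^{2,s'}$, respectively. Then
\begin{gather}
h^{d/s}\|v\|_{L^\infty(K)}\lesssim\|v\|_{L^s(K)},\qquad
\|\Lambda v\|_s+\|\sigma(v)\|_s+\|\bar v\|_s\lesssim\|v\|_s,\label{inv}\\
\|\Lambda(w-\Pi_hw)\|_{L^s(K)}\lesssim h^2\|\nabla w\|_{W^{1,s}(K)},\label{proj}\\
\|\Lambda(w-I_hw)\|_{L^s(K)}+h^{d/s}\|w-I_hw\|_{L^\infty(K)}
\lesssim h^2\|\nabla w\|_{W^{1,s}(K)}\quad(s\ge2),\label{interp}\\
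|\cA(w,w')|\lesssim h^{-2}\|\Lambda w\|_s\|\Lambda w'\|_{s'},\qquad
|\cA(v,w)|\lesssim h^{-2}\int_\Omega\sigma(v)\,\Lambda w,\label{cont}\\
E_K(v)\lesssim h^{-2}\|\sigma(v)\|^2_{L^2(K)}\lesssim
\sum_{K'\cap N_K\neq\emptyset}E_{K'}(v),\label{equiv}\\
\|v(\cdot-\xi)-v\|_{L^s(\mathbb{R}^d)}\lesssim(1+|\xi|/h)\,\|\sigma(v)\|_s .\label{shift}
\end{gather}
\end{lemma}

\begin{proof}
Estimates \eqref{inv}--\eqref{interp} are the inverse and approximation estimates
obtained by scaling \cite[Chapter 4]{BS}. The scaled trace inequality bounds the
$L^s(\partial K)$ norm of $|w|+h|\nabla w|$ by $Ch^{-1/s}\|\Lambda w\|_{L^s(K)}$, also
for $s=1$. Moreover, $h|\nabla v|$ on $K$, and $h|\smean{\nabla v}|$ and $|\sjump{v}|$ on
$\partial K$, are at most $C\sigma(v)|_K$. This gives \eqref{cont} and the first half of
\eqref{equiv}. The set $N_K$ is open and connected and meets a bounded number of
elements. Hence any two of its points are linked by a chain of such elements of bounded
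length, with consecutive members sharing a face; here $\mathbb{R}^d\setminus\Omega$
counts as one more element, on which $v=0$. Summing gradients and jumps along the chain
gives the second half of \eqref{equiv}. Finally, \eqref{shift} follows from the
definition of $\sigma(v)$ if $|\xi|<h$, and in general by splitting $\xi$ into such steps.
\end{proof}

\section{The Error Analysis}\label{sec:error}

In this section $p\in[2,\infty)$ is fixed, Assumption \ref{ass:mesh} and \eqref{coer}
hold, and $h$ is sufficiently small, depending on $p$.

\subsection{A discrete substitute for $|v|^{p-2}v$}

We average the weight $|v|^{p-2}$ over a large but fixed number of mesh layers. The
result is almost constant on each element, so that \eqref{coer} applies. The averaging is
done twice with the same kernel, which gives the term containing the derivatives of the
weight a favorable sign.

\begin{lemma}\label{lem:key}
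For every $v\in\cV_h$ there is a continuous function $\omega\ge0$, equal to $1$ if $p=2$,
such that $v^*:=I_h(\omega v)$ satisfies
\begin{equation}\label{key1}
\|v\|_{3p}^p+h^{-2}\|\sigma(v)\|_p^p\lesssim\cA(v,v^*).
\end{equation}
Moreover, for $s\in\{p,3p\}$, every $w\in\cV_h$, and every union $Z$ of elements,
\begin{equation}\label{key2}
\|I_h(\omega w)\|_{L^{s/(p-1)}(Z)}\lesssim
\big(\|v\|_{L^s(Z)}+\|\sigma(v)\|_s\big)^{p-2}\,\|w\|_{L^s(Z)} .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Let $k:=(p-2)/2$ and $r:=Mh\le1$. The number $M\ge1$ is fixed at
the end of Step 1, and until then no constant depends on it. Let
$\rho(x):=c_dr^{-d}e^{-|x|/r}$, normalized by $\int_{\mathbb{R}^d}\rho=1$, and define on
$\mathbb{R}^d$
\begin{equation}\label{weight}
q:=\rho*v^2>0,\qquad\omega:=\rho*q^k>0.
\end{equation}
Since $|\nabla\rho|=\rho/r$, we have $|\nabla q|\le q/r$ and $|\nabla\omega|\le\omega/r$.
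Thus $\omega$ changes by a factor $1+O(1/M)$ over distances of order $h$. Put
\[
X:=\int_{\mathbb{R}^d}q^{k-1}|\nabla q|^2<\infty,\qquad
Y:=h^{-2}\int_\Omega\omega\,\sigma(v)^2,\qquad b:=\rho*|\nabla q^k| .
\]
We have $\partial_i\partial_j\omega=\partial_i\rho*\partial_jq^k$, so
$|\nabla\omega|+r|D^2\omega|\lesssim b$. The Cauchy--Schwarz inequality gives
$b^2\le k^2\omega\cdot\rho*(q^{k-2}|\nabla q|^2)$. As $\rho$ is even, we can move the
outer convolution onto $v^2$ and obtain
\begin{equation}\label{sym}
-\int_\Omega v^2\Delta\omega=\int_{\mathbb{R}^d}\nabla q\cdot\nabla q^k=kX,\qquad
\int_\Omega\frac{v^2b^2}{\omega}\le k^2X .
\end{equation}

\textbf{Step 1.} We show that $\cA(v,v^*)\gtrsim Y$. Let $\cA_\omega(v)$ denote
$\cA(v,v)$ with the factor $\omega$ inserted in every integral. By the product rule,
\begin{align*}
\cA(v,\omega v)&=\cA_\omega(v)+\frac12\int_\Omega\nabla(v^2)\cdot\nabla\omega
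-\sum_{e\in\cE_h}\int_e\smean{v}\sjump{v}\cdot\nabla\omega\\
&=\cA_\omega(v)-\frac12\int_\Omega v^2\Delta\omega
-\frac12\int_{\partial\Omega}v^2\partial_n\omega .
\end{align*}
In the second line we integrated by parts on each element and used
$\smean{v}\sjump{v}=\frac12\sjump{v^2}$ on interior faces. Freezing $\omega$ on each
element and using \eqref{coer} and \eqref{equiv}, we find $\cA_\omega(v)\ge(c-C/M)Y$ with
$c>0$. On $\partial\Omega$ we have $|v|\le\sigma(v)$ and
$|\partial_n\omega|\le\omega/r$, so the boundary integral is at most $CY/M$ in modulus.
By \eqref{sym},
\begin{equation}\label{step1}
\cA(v,\omega v)\ge\Big(c-\frac CM\Big)Y+\frac k2X .
\end{equation}
Next, $|\nabla(\omega v)|+|D^2(\omega v)|\lesssim r^{-1}(\omega|\nabla v|+b|v|)$ on each
element. Hence \eqref{cont}, \eqref{interp}, and \eqref{sym} give
\begin{align*}
|\cA(v,\omega v-v^*)|
&\le\frac Cr\sum_K\|\sigma(v)\|_{L^2(K)}\big\|\,\omega|\nabla v|+b|v|\,\big\|_{L^2(K)}\\
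&\le\frac CM\,Y^{1/2}\big(Y^{1/2}+kX^{1/2}\big)
\le\Big(\frac CM+\frac{C^2k}{2M^2}\Big)Y+\frac k2X .
\end{align*}
Subtracting this from \eqref{step1} and fixing $M$ large yields $\cA(v,v^*)\gtrsim Y$.

\textbf{Step 2.} We prove \eqref{key1}. Since $\rho(x)\gtrsim h^{-d}$ for $|x|\le3h$,
estimate \eqref{inv} gives $q\gtrsim\bar v^2$, and then $\omega\gtrsim\bar v^{p-2}$, on
$\Omega$. As $\sigma(v)\le2\bar v$, it follows that $h^{-2}\|\sigma(v)\|_p^p\lesssim Y$.
By the Sobolev inequality, the $L^{d/(d-1)}$ norm of a compactly supported function is at
most a constant times its total variation. We apply this to $|v|^{2p}$, note that
$\frac32\le\frac d{d-1}$, and use the Cauchy--Schwarz inequality and \eqref{inv}:
\[
\|v\|_{3p}^{2p}=\big\||v|^{2p}\big\|_{3/2}\lesssim h^{-1}\int_\Omega\bar v^{2p-1}\sigma(v)
\lesssim Y^{1/2}\|\bar v\|_{3p}^{3p/2}\lesssim Y^{1/2}\|v\|_{3p}^{3p/2}.
\]
Thus $\|v\|_{3p}^p\lesssim Y$ as well.

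\textbf{Step 3.} We prove \eqref{key2}. Let $m:=(\rho*\rho*|v|^s)^{1/s}$. Jensen's
inequality gives $\omega\le(\rho*q^{s/2})^{2k/s}\le m^{p-2}$, and Minkowski's inequality
gives
\[
m(x)\le|v(x)|+\Big(\int_{\mathbb{R}^d}(\rho*\rho)(\xi)\,|v(x-\xi)-v(x)|^s\,d\xi\Big)^{1/s}.
\]
Since $\int(\rho*\rho)(\xi)(1+|\xi|/h)^s\,d\xi\lesssim1$, estimate \eqref{shift} yields
$\|m\|_{L^s(Z)}\lesssim\|v\|_{L^s(Z)}+\|\sigma(v)\|_s$. On each element $K$ we have
$|I_h(\omega w)|\lesssim\omega\|w\|_{L^\infty(K)}\le m^{p-2}\|w\|_{L^\infty(K)}$.
H\"older's inequality and \eqref{inv} complete the proof.
\end{proof}

\subsection{Improved error estimates for the obstacle problem}

For $u\in H^2(\Omega)\cap H^1_0(\Omega)$, define the Ritz projection $Pu\in\cV_h$ by
$\cA(Pu,w)=(-\Delta u,w)$ for all $w\in\cV_h$. Estimates of the following type are known
and are usually derived from Green's functions; see \cite{RS} for conforming elements and
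\cite{LQ} for the SIPG method on convex polyhedra. Lemma \ref{lem:key} gives a direct
proof.

\begin{lemma}\label{lem:ritz}
If $u\in W^{2,p}(\Omega)\cap H^1_0(\Omega)$, then
$\|Pu-I_hu\|_p\lesssim h^2\|u\|_{2,p}$.
\end{lemma}

\begin{proof}
Let $v:=Pu-I_hu$, $G:=\|\sigma(v)\|_p$, and $\theta:=h^2\|u\|_{2,p}$. Given
$\psi\in L^2(\Omega)$, let $\varphi\in H^1_0(\Omega)$ solve $-\Delta\varphi=\psi$. The
exponent $p'\le2$ is regular, so Galerkin orthogonality and \eqref{proj}--\eqref{cont} give
\[
|(u-Pu,\psi)|=|\cA(u-I_hu-v,\varphi-\Pi_h\varphi)|\lesssim(\theta+G)\|\psi\|_{p'} .
\]
Hence $\|v\|_p\lesssim\theta+G$. By Lemma \ref{lem:key}, \eqref{cont}, and \eqref{inv},
\[
G^p\lesssim h^2\cA(v,v^*)=h^2\cA(u-I_hu,v^*)\lesssim\theta\|v^*\|_{p'}
\lesssim\theta(\theta+G)^{p-1}.
\]
This forces $G\lesssim\theta$, and so $\|v\|_p\lesssim\theta$.
\end{proof}

\begin{theorem}\label{thm:obs}
Let $z\in L^p(\Omega)$, $u=S(z)$, and $u_h=S_h(z)$. Suppose that
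$u,g\in W^{2,p}(\Omega)$, and put $R:=\|u\|_{2,p}+\|g\|_{2,p}+\|z\|_p$. Then
\begin{equation}\label{obs}
\|u-u_h\|_p\lesssim h^{2-2/p}R,\qquad\|u-u_h\|_h\lesssim hR .
\end{equation}
\end{theorem}

\begin{proof}
Let $v:=u_h-Pu$, $G:=\|\sigma(v)\|_p$, and $\theta:=h^2R$. Define a piecewise constant
function $\delta$ by
\[
\delta_K:=\|u-Pu\|_{L^\infty(K)}+\|g-I_hg\|_{L^\infty(K)} .
\]
Lemma \ref{lem:ritz}, \eqref{inv}, and \eqref{interp} give $\|\delta\|_p\lesssim\theta$.
Let $w\in\cV_h$ collect the small nodal values of $v$: at a node $i=(K,x_i)$, set
$w_i:=v_i$ if $|v_i|\le\delta_K$ and $w_i:=0$ otherwise. With the weight $\omega$ that
Lemma \ref{lem:key} assigns to $v$, put
\[
y:=I_h(\omega(v-w))=v^*-I_h(\omega w).
\]

If $y_i>0$, then $v_i>\delta_K$, and hence $u_{h,i}>u(x_i)\ge g_{h,i}$. Therefore
$u_h-\tau y\in\cK_h$ for small $\tau>0$, and \eqref{dvi} gives $\cA(u_h,y)\le(z,y)$.
Subtracting $\cA(Pu,y)=(z+\zeta,y)$, we obtain
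\begin{equation}\label{tested}
\cA(v,v^*)\le\cA(v,I_h(\omega w))-(\zeta,y).
\end{equation}

Let $Z$ be the union of the elements with $\min_K|v|\le\delta_K$. On any other element
$K$ we have $w=0$, and either $v>\delta_K$ or $v<-\delta_K$ throughout $K$. In the first
case $y\ge0$ on $K$. In the second case $u_h\ge I_hg$ implies
\[
u-g\ge Pu-I_hg-\delta_K\ge-v-\delta_K>0,
\]
so $\zeta=0$ on $K$. Thus $\zeta y\ge0$ outside $Z$. On $Z$ we have $|w|\le\delta$ and
$|v|\le\delta+\sigma(v)$, and \eqref{key2} with $s=p$ gives
\[
\|I_h(\omega w)\|_{p'}\lesssim\theta(\theta+G)^{p-2},\qquad
\|y\|_{L^{p'}(Z)}\lesssim(\theta+G)^{p-1}.
\]
We combine \eqref{key1}, \eqref{tested}, \eqref{cont}, and \eqref{inv} with
$h^2\|\zeta\|_p\lesssim\theta$ to get
\[
h^2\|v\|_{3p}^p+G^p\lesssim G\,\|I_h(\omega w)\|_{p'}+\theta\,\|y\|_{L^{p'}(Z)}
\lesssim\theta(\theta+G)^{p-1}.
\]
Again this forces $G\lesssim\theta$. Hence $\|v\|_p\lesssim h^{-2/p}\theta$ and, by
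\eqref{equiv}, $\|v\|_h\lesssim\theta/h$. Lemmas \ref{lem:std} and \ref{lem:ritz} give
$\|u-Pu\|_p+h\|u-Pu\|_h\lesssim\theta$, and \eqref{obs} follows.
\end{proof}

\begin{remark}\label{rem:variants}
Two variants match the formulation in \cite{AKR}.

(i) If $p>d$, then $z\in L^2(\Omega)$ suffices and $\|z\|_p$ can be omitted from $R$.
Indeed, if $u=g$ at an interior point of $K$, then the nonnegative $C^1$ function $u-g$
vanishes there together with its gradient. Morrey's inequality gives
$\|u-g\|_{L^\infty(K)}\lesssim h^{2-d/p}\|u-g\|_{W^{2,p}(K)}$. Add
$\|u-g\|_{L^\infty(K)}$ to $\delta_K$ on these elements, which preserves
$\|\delta\|_p\lesssim\theta$. On them we now have $v\ge I_hg-Pu\ge-\delta_K$, and so
$y\ge0$. On all other elements $\zeta=0$. The last term of \eqref{tested} can therefore
be dropped.

(ii) The proof uses only $I_hg\le g_h\le I_hu$. Thus all results remain valid if the
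nodal values of $g_h$ on $\partial\Omega$ are replaced by zero.
\end{remark}

\subsection{Error estimates for the state and control: global and local matching}

To apply Theorem \ref{thm:obs} to discrete optimal controls, we need to bound them in
$L^p(\Omega)$. This is the third application of Lemma \ref{lem:key}. The sign conditions
in the proof are those familiar from strong stationarity \cite{MP}; we derive them
directly.

\begin{lemma}\label{lem:control}
Every local minimizer $z$ of \eqref{docp} belongs to $\cV_h$ and satisfies
\[
\nu\|z\|_{3p}\lesssim\|S_h(z)-u_d\|_{L^2(\widehat\Omega)} .
\]
\end{lemma}

\begin{proof}
Moving $z$ towards $\Pi_hz$ leaves the state unchanged and, unless $z=\Pi_hz$, decreases
$\|z\|_2$. Hence $z\in\cV_h$. The relation $u_h=S_h(z)$ is equivalent to
\begin{equation}\label{compl}
\mu_i:=\cA(u_h,\phi_i)-(z,\phi_i)\ge0,\qquad u_{h,i}\ge g_{h,i},\qquad
\mu_i(u_{h,i}-g_{h,i})=0\qquad\forall\,i .
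\end{equation}
Let $i$ be a node with $u_{h,i}=g_{h,i}$, and define $\psi_i\in\cV_h$ by
$(\psi_i,w)=w_i$ for $w\in\cV_h$. By \eqref{compl}, the control $z-\tau\psi_i$ has the
same state for all $\tau\ge-\mu_i$, and its cost is $F_h(z)-\nu\tau z_i+O(\tau^2)$.
Therefore $z_i\le0$, with equality if $\mu_i>0$. The function $z^*$ given by
Lemma \ref{lem:key} inherits both properties.

Define $y\in\cV_h$ by $(y,w)=\cA(z^*,w)$ for $w\in\cV_h$. For small $\tau>0$, the pair
$(u_h-\tau z^*,\,z-\tau y)$ then satisfies \eqref{compl} with the same $\mu_i$. Thus
$S_h(z-\tau y)=u_h-\tau z^*$. The right derivative of $F_h(z-\tau y)$ at $\tau=0$ is
nonnegative, that is,
\[
\nu\,\cA(z,z^*)\le-\int_{\widehat\Omega}(u_h-u_d)\,z^* .
\]
By \eqref{key1}, $\cA(z,z^*)\gtrsim\|z\|_{3p}^p$. By \eqref{key2} with $s=3p$ and
\eqref{inv}, $\|z^*\|_2\lesssim\|z\|_{3p}^{p-1}$. The claim follows.
\end{proof}

We now come to the main result. As in \cite{MT,AKR}, the discrete solutions are selected
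by minimizing $F_h$ over $B_\gamma(\tilde z)$.

\begin{theorem}[Error estimate for control and state]\label{thm:main}
Let Assumption \ref{ass:mesh} and \eqref{coer} hold, and let $\widehat\Omega=\Omega$ or
$\widehat\Omega=\Omega_0\subset\subset\Omega$. Let $p\in[2,\infty)$ be regular, let
$g\in W^{2,p}(\Omega)$, and let $\tilde z$ satisfy \eqref{growth}. For all sufficiently
small $h$, the functional $F_h$ attains its minimum over $B_\gamma(\tilde z)$, every such
minimizer $\tilde z_h$ is a local solution of \eqref{docp}, and
\[
\|\tilde z-\tilde z_h\|_{L^2(\Omega)}+\|S(\tilde z)-S_h(\tilde z_h)\|_h\le Ch^{1-1/p},
\]
where $C$ is independent of $h$.
\end{theorem}

\begin{proof}
Let $v:=S_h(z^1)-S_h(z^2)$. Adding the two inequalities \eqref{dvi} gives
$\cA(v,v)\le(z^1-z^2,v)$. By \eqref{coer} and by \eqref{key1} with exponent $2$,
\begin{equation}\label{lip}
\|S_h(z^1)-S_h(z^2)\|_2+\|S_h(z^1)-S_h(z^2)\|_h\lesssim\|z^1-z^2\|_2 .
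\end{equation}
Since $S_h=S_h\circ\Pi_h$ and $\Pi_h$ has finite rank, $F_h$ is weakly lower
semicontinuous. Hence $\tilde z_h$ exists.

The exponent $2$ is regular. By \eqref{Sreg} and Theorem \ref{thm:obs} with that exponent,
$\|S(z)\|_2\le C$ and $\|S(z)-S_h(z)\|_2\le Ch$ for all $z\in B_\gamma(\tilde z)$. In
particular, $|F(z)-F_h(z)|\le C\|S(z)-S_h(z)\|_2$ on this ball. From \eqref{growth} and
$F_h(\tilde z_h)\le F_h(\tilde z)$ we obtain
\begin{equation}\label{reduce}
\begin{aligned}
\kappa\|\tilde z-\tilde z_h\|_2^2
&\le F(\tilde z_h)-F_h(\tilde z_h)+F_h(\tilde z)-F(\tilde z)\\
&\le C\|S(\tilde z_h)-S_h(\tilde z_h)\|_2+C\|S(\tilde z)-S_h(\tilde z)\|_2 .
\end{aligned}
\end{equation}
Thus $\|\tilde z-\tilde z_h\|_2\le Ch^{1/2}$. For small $h$, the point $\tilde z_h$ is
therefore interior to the ball, and so it is a local solution of \eqref{docp}.

Lemma \ref{lem:control} now gives $\|\tilde z_h\|_p\le C$, and Fatou's lemma gives
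$\|\tilde z\|_p\le C$. By \eqref{Sreg} and Theorem \ref{thm:obs} with exponent $p$, the
right-hand side of \eqref{reduce} is at most $Ch^{2-2/p}$. This is the estimate for the
control. Finally, \eqref{obs} and \eqref{lip} give
$\|S(\tilde z)-S_h(\tilde z_h)\|_h\le Ch+C\|\tilde z-\tilde z_h\|_2$.
\end{proof}

The choice $p=2$ is always admissible and gives the order $\frac12$ of
\cite[Theorem 5.8]{AKR}. Large $p$ gives \cite[Theorem 5.9 and Corollary 5.10]{AKR}
and extends them to global matching.

\begin{corollary}[Quasi-optimal error estimates]\label{cor:main}
Let Assumption \ref{ass:mesh} and \eqref{coer} hold, let $\partial\Omega$ be $C^{1,1}$,
let $g\in W^{2,\infty}(\Omega)$, and let $\tilde z$ satisfy \eqref{growth}. For local as
well as global matching, and for every $\epsilon>0$, the local solutions $\tilde z_h$ of
Theorem \ref{thm:main} satisfy
\[
\|\tilde z-\tilde z_h\|_{L^2(\Omega)}+\|S(\tilde z)-S_h(\tilde z_h)\|_h
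\le C_\epsilon\,h^{1-\epsilon}
\]
for all sufficiently small $h$.
\end{corollary}

\begin{proof}
Every exponent is regular by Theorem \ref{thm:reg}(a). Apply Theorem \ref{thm:main} with
$p=\max\{2,1/\epsilon\}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On fitted quasi-uniform meshes, one test function yields the $L^p$-error of the Ritz
projection, the $L^p$-error for the obstacle problem, and the $L^p$ bound on discrete
optimal controls. Together with quadratic growth, these give the order $1-1/p$ for the
control and the state whenever the Dirichlet problem and the obstacle have $W^{2,p}$
regularity, for local and global matching alike. The signs of the entries of the stiffness
matrix play no role. It would be of interest to extend Lemma \ref{lem:key} to graded
meshes.

\end{document}
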